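\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof of the Axiomatization of\\ Single-Target Betweenness Centrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ko\'sny and Skibski characterized Betweenness Centrality by seven axioms, among non-negative measures on directed multigraphs with one target node that is reachable from all nodes. Their proof is an induction on the distance from the source to the target, with three base cases. We give a short direct proof of the same theorem. We unfold the graph into disjoint paths and show that the axioms assign equal shares to the shortest paths and nothing to the others. In the same setting, the argument characterizes Stress Centrality and describes all measures that satisfy the six axioms other than the normalization. We also give a direct proof of their characterization of Random Walk Betweenness, under the convention that redirecting a node deletes its self-loops.
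\end{abstract}

\section{Introduction}

A node can be important to a network because traffic between other nodes passes through it. \emph{Medial centralities} quantify this kind of importance. Betweenness Centrality~\cite{Freeman} and Stress Centrality~\cite{Shimbel} route the traffic along shortest paths, while Random Walk Betweenness~\cite{Bloechl} routes it at random.

One way to compare such measures is to find properties that single out each of them. Ko\'sny and Skibski~\cite{KS} did so for networks in which all traffic has one target, reachable from every node. Their main theorem states that Betweenness Centrality is the only non-negative measure in this setting that satisfies Locality, Additivity, Node Redirect, Target Proxy, Symmetry, Direct Link Domination and Atom $1$-$1$.

The difficulty lies in uniqueness. The proof in~\cite{KS} shows that any two measures satisfying the axioms agree, by induction on the distance from the source to the target. Distances $0$, $1$ and $2$ have separate arguments, the last spread over two lemmas. The inductive step fixes a node and rebuilds the graph at an end that is far enough from it.

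In this paper, we compute the measure directly. If the source is at distance $d\ge1$ from the target, we give every path of length $d$ from the source its own disjoint copy. The key observation concerns the copies that miss the target. Arbitrarily many of them can be absorbed into a single copy that reaches it, so by non-negativity their centrality is zero. What remains is a bundle of identical paths, which share the centrality equally. This is the formula for Betweenness Centrality. One construction handles all nodes and all positive distances, and it replaces the induction together with its base cases \cite[Lemmas~5--9]{KS}.

The same proof characterizes Stress Centrality, and it identifies all measures that remain when the Atom axiom is dropped. A separate argument, also direct, gives the characterization of Random Walk Betweenness without the two inductions used in~\cite{KS}. That result needs the convention that a redirected node loses its self-loops (see Section~\ref{sec:setting}).

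\subsection{Related Work}

Axioms for centrality go back to Sabidussi~\cite{Sabidussi}, and Boldi and Vigna~\cite{BV14} later used axioms to compare the standard measures. W\k{a}s and Skibski~\cite{WS} characterized PageRank; Node Redirect, Edge Swap and Edge Multiplication come from their work.

The closest work is~\cite{KS}, which contains the only earlier proofs of Theorems~\ref{thm:b}--\ref{thm:rwb} that we know of. The setting, the axioms and these three statements are taken from there. So are the reduction to one source and the elementary Lemmas~\ref{lem:anon} and~\ref{lem:outlet}, which we prove again. Applying Node Redirect in the reversed graph, and dividing a total equally among interchangeable nodes, both appear in their treatment of distance~$2$. For Random Walk Betweenness we use their ``new node technique'', applied to all nodes at once.

Unfolding a graph is a classical idea. Redirecting and its mirror image are versions of the state amalgamations of symbolic dynamics~\cite{Williams}. The tree of paths in Lemma~\ref{lem:unfold} is, up to orientation, a truncation of the universal total graph from the theory of graph fibrations~\cite{BV02}. We use no results from either theory.

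\section{Preliminaries}

A graph $G=(V,E)$ is a finite directed multigraph, possibly with self-loops, whose nodes are drawn from an infinite set of names. We write $\deg(v)$ for the number of edges leaving $v$. Two distinct nodes are \emph{out-twins} if, for every node $w$, they have equally many edges to $w$.

A \emph{path} is a sequence of consecutive edges. It may repeat nodes and edges, and parallel edges give different paths. Let $\sigma_{s,t}(G)$ count the shortest paths from $s$ to $t$, and let $\sigma_{s,t}(G,v)$ count those that visit $v$, endpoints included. The only shortest path from $t$ to $t$ is the empty one, which visits just $t$.

\subsection{Our Setting}\label{sec:setting}

The class $\G_t$ consists of the graphs in which every node has a path to the \emph{target} $t$. Nodes carry weights $b:V\to\mathbb{R}_{\ge0}$. The weights $\one^s$ equal $1$ at the \emph{source} $s$ and $0$ elsewhere. The \emph{sum} of two weighted graphs takes the union of their nodes and adds their edge multisets and their weights.

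To \emph{merge} $u$ into $v$, we replace $u$ by $v$ in every edge, add the weight of $u$ to that of $v$, and remove $u$. To \emph{redirect} $u$ into $v$, we first delete the edges leaving $u$ and then merge. Self-loops of $u$ are deleted in this step in~\cite{WS}, but kept in~\cite{KS}. Our uniqueness proofs redirect only nodes without self-loops, and Theorems~\ref{thm:b} and~\ref{thm:s} and Corollary~\ref{cor:all} hold under both conventions. The difference matters only for the ``if'' direction of Theorem~\ref{thm:rwb}.

To add a \emph{strand} of length $d\ge1$ from $r$ to $w$ is to add a path of $d$ new edges from $r$ to $w$ through $d-1$ new nodes of weight zero, called its \emph{inner nodes}. For a strand $\omega$, we denote by $\omega_i$ the node reached after $i$ edges. A \emph{bundle} consists of two nodes $r,t$ and $k\ge1$ strands of equal length from $r$ to $t$.

\subsection{Centralities}

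A \emph{t-centrality} $F$ assigns a real number $F^t_v(G,b)\ge0$ to each target $t$, graph $G\in\G_t$, weights $b$ and node $v$ of $G$.

\begin{definition}
For a function $f:\mathbb{N}_+\to\mathbb{R}_{\ge0}$, the t-centrality $B^f$ is given by
\[
B^{f,t}_v(G,b)=\sum_{s\in V}b(s)\cdot\frac{f(\sigma_{s,t}(G))}{\sigma_{s,t}(G)}\cdot\sigma_{s,t}(G,v).
\]
For $f(k)=1$ it is \emph{t-Betweenness Centrality}, and for $f(k)=k$ it is \emph{t-Stress Centrality}.
\end{definition}

\begin{definition}
Consider a walk that starts at $s$, follows a uniformly random outgoing edge in each step, and stops on reaching $t$. Let $N_{s,v}$ be its expected number of visits to $v$, counting the first and the last position. The \emph{t-Random Walk Betweenness} of $v$ is $\sum_{s\in V}b(s)\cdot N_{s,v}$.
\end{definition}

\section{Axiomatization of t-Betweenness Centrality}

We recall the seven axioms of~\cite{KS}. Each is required for every target $t$, all graphs in $\G_t$ and, unless they are specified, all weights.

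\subsection{Common Axioms}

\begin{axiom}\label{ax:first}
(Locality) Suppose that two weighted graphs share only the node $t$. In their sum, the centrality of $t$ is the sum of its two centralities, and every other node keeps its centrality.
\end{axiom}

\begin{axiom}
(Additivity) $F^t_v(G,b+b')=F^t_v(G,b)+F^t_v(G,b')$ for every node $v$.
\end{axiom}

\begin{axiom}
(Node Redirect) If $u,v\ne t$ are out-twins, then redirecting $u$ into $v$ adds the centrality of $u$ to that of $v$ and changes no other centrality.
\end{axiom}

\begin{axiom}
(Target Proxy) Suppose that $b(t)=0$ and that a single edge $(v,t)$, $v\ne t$, is both the only edge entering $t$ and the only edge leaving $v$. Then merging $t$ into $v$ and making $v$ the target preserves the centrality of every remaining node.
\end{axiom}

\subsection{Shortest-Paths Axioms}

\begin{axiom}
(Symmetry) Let $G^R$ be $G$ with all edges reversed. If every node of $G$ is reachable from $s$, then $F^s_v(G^R,\one^t)=F^t_v(G,\one^s)$ for every node $v$.
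\end{axiom}

\begin{axiom}\label{ax:last}
(Direct Link Domination) If a node $v$ has an edge to $t$, then deleting an edge $(v,u)$ with $u\ne t$ changes no centrality.
\end{axiom}

\subsection{Atom Axiom}

The last axiom is a normalization. Following the appendix of~\cite{KS}, we state it for a function $f:\mathbb{N}_+\to\mathbb{R}_{\ge0}$. \emph{Atom $1$-$1$} is the case $f(k)=1$.

\begin{axiom}
(Atom $f(k)$-$f(k)$) If $G$ consists of two nodes $s,t$ and $k\ge1$ edges $(s,t)$, then $F^t_s(G,\one^s)=F^t_t(G,\one^s)=f(k)$.
\end{axiom}

\begin{theorem}[\cite{KS}]\label{thm:b}
t-Betweenness Centrality is the unique t-centrality that satisfies Locality, Additivity, Node Redirect, Target Proxy, Symmetry, Direct Link Domination and Atom $1$-$1$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[n/.style={circle,draw,thick,inner sep=0pt,minimum size=1.6em},e/.style={->,thick}]
\node[n] (s) at (0,0.4) {$s$};
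\node[n] (u) at (1.4,1.2) {$u$};
\node[n] (v) at (1.4,-0.4) {$v$};
\node[n,double] (t) at (2.8,0.4) {$t$};
\draw[e] (s) to[bend left=15] (u);
\draw[e] (s) to[bend right=15] (u);
\draw[e] (s) -- (v); \draw[e] (v) -- (u);
\draw[e] (u) -- (t); \draw[e] (v) -- (t);
\node at (1.4,-1.5) {$G$};
\begin{scope}[xshift=5cm]
\node[n] (r) at (0,0.4) {$r$};
\node[n] (a) at (1.6,1.6) {$u'$};
\node[n] (b) at (1.6,0.8) {$u''$};
\node[n] (c) at (1.6,0) {$v'$};
\node[n] (d) at (1.6,-0.8) {$v''$};
\node[n,double] (T) at (3.3,0.8) {$t$};
\node[n] (U) at (3.3,-0.8) {$u$};
\node[n] (V) at (4.9,0.8) {$v$};
\node[n] (S) at (4.9,-0.8) {$s$};
\foreach \x in {a,b,c}{\draw[e] (r) -- (\x); \draw[e] (\x) -- (T);}
\draw[e,dashed] (r) -- (d); \draw[e,dashed] (d) -- (U);
\draw[e] (S) to[bend left=15] (U);
\draw[e] (S) to[bend right=15] (U);
\draw[e] (S) -- (V); \draw[e] (V) -- (U);
\draw[e] (U) -- (T); \draw[e] (V) -- (T);
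\node at (2.5,-1.5) {$U$};
\end{scope}
\end{tikzpicture}
\caption{A graph $G$ with source $s$ and its unfolding $U$ with source $r$ (auxiliary edges leaving $t$ are omitted). The dashed strand misses $t$, so $v''$ has centrality $0$, while $u',u'',v'$ have $1/3$ each. Hence, in $G$, node $u$ has centrality $2/3$ and node $v$ has $1/3$.}
\label{fig:unfold}
\end{figure}

\begin{proof}[Sketch of the proof]
Additivity reduces uniqueness to a single source $s$. Suppose that there are $k$ shortest paths from $s$ to $t$, of length $d\ge1$. We attach a new source to the graph by one strand for each path of length $d$ from $s$, as in Figure~\ref{fig:unfold}. Three facts then give the formula.
\begin{itemize}
\item In a bundle of $k$ strands, every inner node has centrality $1/k$ (Lemma~\ref{lem:bundle}).
\item Strands that miss the target contribute nothing and can be removed (Lemma~\ref{lem:stray}).
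\item Folding the strands back adds up the centralities of the copies of each node (Lemma~\ref{lem:unfold}).
\end{itemize}
The complete proof of both directions is in Appendix~\ref{app:b}.
\end{proof}

\section{Axiomatization of t-Stress Centrality}

Appendix~\ref{app:b} shows, for every $f$, that $B^f$ is the unique t-centrality satisfying Axioms~\ref{ax:first}--\ref{ax:last} and Atom $f(k)$-$f(k)$. The case $f(k)=k$, in which the last axiom is called \emph{Atom $k$-$k$}, reads as follows.

\begin{theorem}[\cite{KS}]\label{thm:s}
t-Stress Centrality is the unique t-centrality that satisfies Axioms~\ref{ax:first}--\ref{ax:last} and Atom $k$-$k$.
\end{theorem}

In fact, the choice of $f$ is the only freedom that the first six axioms leave.

\begin{corollary}\label{cor:all}
A t-centrality satisfies Axioms~\ref{ax:first}--\ref{ax:last} if and only if it equals $B^f$ for some $f:\mathbb{N}_+\to\mathbb{R}_{\ge0}$.
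\end{corollary}

\begin{proof}
It suffices to derive Atom $f(k)$-$f(k)$ for some $f$. Fix $k$ and consider the graph from that axiom. By Lemma~\ref{lem:anon}, the centralities of $s$ and $t$ do not depend on the name of $s$; call them $p(t)$ and $q(t)$. Symmetry gives $p(t)=q(s)$ whenever $s\ne t$. As there are at least three names, $p$ and $q$ equal the same constant, which we take as $f(k)$.
\end{proof}

\section{Axiomatization of t-Random Walk Betweenness}

The third characterization in~\cite{KS} uses two further axioms, adapted from~\cite{WS}.

\begin{axiom}
(Edge Swap) Suppose that $u,v\ne t$ have equal centralities and $\deg(u)=\deg(v)$. Replacing edges $(u,u'),(v,v')$ by $(u,v'),(v,u')$ changes no centrality, provided that the new graph is in $\G_t$.
\end{axiom}

\begin{axiom}
(Edge Multiplication) Replacing each edge leaving a given node by $k\ge1$ copies changes no centrality.
\end{axiom}

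\begin{theorem}[\cite{KS}]\label{thm:rwb}
Let redirecting delete the self-loops of the redirected node. Then Locality, Node Redirect, Target Proxy, Edge Swap, Edge Multiplication and Atom $1$-$1$ hold for a t-centrality $F$ if and only if $F$ is t-Random Walk Betweenness.
\end{theorem}

\begin{proof}[Sketch of the proof]
Using Edge Swap, we hand the outgoing edges of every non-target node to a new source whose weight is the centrality of that node. Node Redirect and Locality then break the graph into bundles of length at most two and cycles of length two. Evaluating these pieces gives the linear equations that determine the expected numbers of visits. The complete proof is in Appendix~\ref{app:rwb}.
\end{proof}

The convention on self-loops is needed. Let each of $u$ and $v$ have one edge to $u$ and one to $t$, and let $b=\one^v$. Both nodes have t-Random Walk Betweenness $1$. If redirecting $u$ into $v$ kept the self-loop of $u$, then $v$ would get $3$ rather than $2$.

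\section{Conclusions}

For one target, the axioms of Ko\'sny and Skibski allow the paths from a source to be separated and evaluated individually. This gives the formulas for Betweenness and Stress Centralities directly, with the Atom axiom fixing only the total that the shortest paths share. Our argument relies on Node Redirect, which fails for many targets~\cite{KS}, so it does not address that setting.

\appendix

\section{Proof of Theorems~\ref{thm:b} and~\ref{thm:s}}\label{app:b}

We work with an arbitrary $f$. Theorem~\ref{thm:b} is the case $f(k)=1$, and Theorem~\ref{thm:s} is the case $f(k)=k$.

\subsection{t-Betweenness and t-Stress $\Rightarrow$ Axioms}

\begin{lemma}\label{lem:sat}
$B^f$ satisfies Axioms~\ref{ax:first}--\ref{ax:last} and Atom $f(k)$-$f(k)$.
\end{lemma}

\begin{proof}
Additivity and the Atom axiom are immediate from the formula. For the other axioms we compare shortest paths.
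\begin{itemize}
\item \emph{Locality.} A shortest path stops at its first visit to $t$, so it stays in the summand in which it starts.
\item \emph{Node Redirect.} Self-loops lie on no shortest path, so we may assume that those of $u$ are deleted. Let $\pi$ send $u$ to $v$ and fix the other nodes. As $u,v$ are out-twins, $\pi$ induces a bijection from the edges leaving any node $x$ to the edges leaving $\pi(x)$ in the new graph. Hence, it induces a length-preserving bijection from the paths from $s$ to $t$ to the paths from $\pi(s)$ to $t$. No shortest path visits both $u$ and $v$, since they are equally far from $t$. Thus, their path counts add up, and all other counts are preserved.
\item \emph{Target Proxy.} For $s\ne t$, dropping the last edge is a bijection from the shortest paths from $s$ to $t$ to the shortest paths from $s$ to $v$ in the new graph. The term $s=t$ has weight zero.
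\item \emph{Symmetry.} Reversal is a bijection on shortest paths that preserves the visited nodes.
\item \emph{Direct Link Domination.} The deleted edge lies on no shortest path to $t$. \qedhere
\end{itemize}
\end{proof}

\subsection{Axioms $\Rightarrow$ t-Betweenness and t-Stress}

\begin{lemma}\label{lem:anon}
(Anonymity) If $F$ satisfies Node Redirect, then renaming non-target nodes without self-loops preserves all centralities.
\end{lemma}

\begin{proof}
Give such a node $u$ a new out-twin $u'$ with weight zero and no incoming edges. Redirecting $u'$ into $u$ yields the original graph, and redirecting $u$ into $u'$ yields the graph with $u$ renamed to $u'$. Node Redirect gives the same values in both. Any renaming is a sequence of such steps through unused names.
\end{proof}

In particular, exchanging two strands with the same length and the same ends shows that their corresponding inner nodes have equal centralities.

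For the rest of this section, let $F$ satisfy Axioms~\ref{ax:first}--\ref{ax:last} and Atom $f(k)$-$f(k)$. The function $x\mapsto F^t_v(G,x\cdot\one^s)$ is additive and non-negative, hence non-decreasing, hence linear. Therefore
\begin{equation}\label{eq:lin}
F^t_v(G,b)=\sum_{s\in V}b(s)\cdot F^t_v(G,\one^s).
\end{equation}
In particular, all centralities vanish when $b=0$.

\begin{lemma}\label{lem:outlet}
(No Target Outlet) Adding or deleting edges that leave the target changes no centrality.
\end{lemma}

\begin{proof}
Adding a self-loop at $t$ is taking the sum with a one-node graph of weight zero, so by Locality it changes nothing. While this self-loop is present, Direct Link Domination applies to every edge $(t,u)$ with $u\ne t$.
\end{proof}

Call two nodes, other than the source and the target, \emph{siblings} if each has exactly one incoming edge and these two edges start at the same node. To \emph{fuse} $u$ into its sibling $v$, we delete the edge entering $u$ and merge $u$ into $v$.

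\begin{lemma}\label{lem:fuse}
(Siblings) Let the weights be $\one^s$, and let every node be reachable from $s$. Fusing $u$ into its sibling $v$ adds the centrality of $u$ to that of $v$ and changes no other centrality.
\end{lemma}

\begin{proof}
Replacing $u$ by $v$ turns paths into paths, so after fusing every node is still reachable from $s$ and still reaches $t$. Hence, Symmetry applies both before and after. In the reversed graph, fusing is a redirect of out-twins, so Node Redirect gives the claim.
\end{proof}

We now prove the three facts from the sketch.

\begin{lemma}\label{lem:bundle}
(Bundle) In a bundle of $k$ strands from $r$ to $t$ with weights $\one^r$, nodes $r$ and $t$ have centrality $f(k)$, and every inner node has centrality $f(k)/k$.
\end{lemma}

\begin{proof}
Let $d$ be the length of the strands, and let \emph{level} $j$ be the set of nodes at distance $j$ from $r$. By Lemma~\ref{lem:anon}, the nodes of a level have equal centralities. It thus suffices to show, for $0\le i<d$, that levels $i$ and $i+1$ each have total centrality $f(k)$.

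Fuse each of the levels $1,\dots,i$ into one node, in this order. Then redirect each of the levels $d-1,\dots,i+1$ into one node, in this order. We obtain a chain $r=c_0,c_1,\dots,c_d=t$ with $k$ edges from $c_i$ to $c_{i+1}$ and one edge in every other link. The centrality of $c_j$ is the total of level $j$.

Remove $c_d,\dots,c_{i+2}$ one at a time by Target Proxy, deleting each resulting self-loop by Lemma~\ref{lem:outlet}. Reverse the chain by Symmetry, and remove $c_0,\dots,c_{i-1}$ in the same way. The centralities of $c_i$ and $c_{i+1}$ have not changed, and by the Atom axiom both equal $f(k)$.
\end{proof}

\begin{lemma}\label{lem:stray}
(Stray Strands) Let every node of $G\in\G_t$ be reachable from $t$. Form $U$ from $G$ by adding a new node $r$ and strands of a common length $d$ from $r$ to nodes of $G$, exactly $k\ge1$ of which end at $t$. In $(U,\one^r)$, nodes $r$ and $t$ have centrality $f(k)$, the inner nodes of these $k$ strands have centrality $f(k)/k$, and all other nodes have centrality $0$.
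\end{lemma}

\begin{proof}
In any graph of this form all nodes are reachable from $r$, so Lemma~\ref{lem:fuse} applies. Fix a strand $\lambda$ that ends at $t$, and call a strand \emph{stray} if it ends elsewhere.

A stray strand $\omega$ can be \emph{absorbed} as follows. Fuse $\omega_i$ into $\lambda_i$ for $i=1,\dots,d-1$. The last edge of $\omega$ now starts at $\lambda_{d-1}$, which has an edge to $t$, so we delete it by Direct Link Domination. The result is the same graph without $\omega$. The centrality of each inner node $\omega_i$ has been added to that of $\lambda_i$, and no other centrality has changed.

Let $x$ be the centrality in $(U,\one^r)$ of an inner node $\omega_i$ of a stray strand. Form $U_m$ from $U$ by adding $m$ more strands with the same length and ends as $\omega$. Absorbing them gives back $U$, so $\omega_i$ has centrality $x$ in $U_m$ too. By Lemma~\ref{lem:anon}, so does the $i$-th inner node of every new strand. Hence,
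\[
F^t_{\lambda_i}(U,\one^r)=F^t_{\lambda_i}(U_m,\one^r)+mx\ge mx .
\]
This holds for every $m$, so $x=0$.

Consequently, absorbing all stray strands of $U$ changes the centrality of no remaining node. What is left is the sum of a bundle and of $G$ with zero weights, which share only $t$. Locality and Lemma~\ref{lem:bundle} give the stated values.
\end{proof}

\begin{lemma}\label{lem:unfold}
(Unfolding) For every $G\in\G_t$ and all nodes $s,v$, we have $F^t_v(G,\one^s)=B^{f,t}_v(G,\one^s)$.
\end{lemma}

\begin{proof}
First, let $s\ne t$. Let $d$ be the distance from $s$ to $t$, and let $k=\sigma_{s,t}(G)$. Edges leaving $t$ affect neither side (Lemma~\ref{lem:outlet}), so we may assume that $t$ has an edge to every node.

Form $U$ from $G$ by adding a new node $r$ and, for every path of length $d$ that starts at $s$, a strand of length $d$ from $r$ to the end of that path. We call the $i$-th inner node of this strand a \emph{copy} of the node that the path reaches after $i$ edges, and we call $r$ a copy of $s$. Note that $t$ has no copies. We fold $(U,\one^r)$ back into $(G,\one^s)$ in two passes.
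\begin{itemize}
\item For $i=1,\dots,d-1$, fuse the $i$-th inner nodes of strands whose paths share their first $i$ edges. These nodes are siblings, as their predecessors already coincide. A path from $s$ of length less than $d$ does not end at $t$, so it can always be extended. We therefore get exactly one node $[\alpha]$ for each such path $\alpha$, with $r$ standing for the empty path. The node $[\alpha]$ has one outgoing edge for each edge $e=(u,w)$ leaving the end $u$ of $\alpha$. This edge leads to $w$ if $\alpha$ has length $d-1$, and to $[\alpha e]$ otherwise.
\item In order of decreasing length of $\alpha$, redirect $[\alpha]$ into the end $u\ne t$ of $\alpha$. By then, each node $[\alpha e]$ has been redirected into the end of $e$, so $[\alpha]$ and $u$ are out-twins. The last redirect, of $r$ into $s$, yields $(G,\one^s)$.
\end{itemize}
By Lemma~\ref{lem:fuse} and Node Redirect, $F^t_v(G,\one^s)$ is the total centrality of $v$ and its copies in $(U,\one^r)$. The strands that end at $t$ correspond to the $k$ shortest paths, and none of these paths repeats a node. By Lemma~\ref{lem:stray}, the total is thus $f(k)$ for $v\in\{s,t\}$ and $\sigma_{s,t}(G,v)\cdot f(k)/k$ otherwise, as required.

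If $s=t$, we may assume by Lemma~\ref{lem:outlet} that the only edge leaving $t$ is a self-loop. Replace it by an edge to a new target of weight zero. By Target Proxy, the nodes of $G$ keep their centralities. The case above gives $f(1)$ for $t$ and $0$ for the others, as required.
\end{proof}

Lemma~\ref{lem:unfold} and~\eqref{eq:lin} give $F=B^f$. Together with Lemma~\ref{lem:sat}, this proves Theorems~\ref{thm:b} and~\ref{thm:s}.

\section{Proof of Theorem~\ref{thm:rwb}}\label{app:rwb}

Let $Q$ be the transition matrix of the walk, with the row of $t$ set to zero. Since every node reaches $t$, the powers $Q^n$ tend to zero. Hence, the vector $b\sum_{n\ge0}Q^n$ of t-Random Walk Betweenness values is the unique solution of $x=b+xQ$, that is, of
\begin{equation}\label{eq:rec}
x_v=b(v)+\sum_{(u,v)\in E,\ u\ne t}\frac{x_u}{\deg(u)}\qquad(v\in V),
\end{equation}
where edges are counted with multiplicity.

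\subsection{t-Random Walk Betweenness $\Rightarrow$ Axioms}

\begin{lemma}
If redirecting deletes self-loops, then t-Random Walk Betweenness satisfies the axioms of Theorem~\ref{thm:rwb}.
\end{lemma}

\begin{proof}
In each case, the values prescribed by the axiom solve~\eqref{eq:rec} in the new graph. For Locality, add the two equations of $t$. For Node Redirect, add the equations of $u$ and $v$; the rows of $u$ and $v$ in $Q$ are equal, so all equations then involve $x_u,x_v$ only through $x_u+x_v$. For Target Proxy, drop the equation of $t$; the others involve no edge leaving $v$ or $t$. Edge Swap exchanges two equal terms, and Edge Multiplication preserves $Q$. Atom $1$-$1$ is immediate.
\end{proof}

\subsection{Axioms $\Rightarrow$ t-Random Walk Betweenness}

Let $F$ satisfy the axioms of Theorem~\ref{thm:rwb}. From Appendix~\ref{app:b} we use only Lemma~\ref{lem:anon}.

\begin{lemma}\label{lem:small}
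(Small Graphs)
\begin{itemize}
\item[(a)] Self-loops at the target affect no centrality. In the graph with edges $(t,v),(v,t)$ and zero weights, $v$ has centrality $0$.
\item[(b)] In a bundle of $k$ strands of length $1$ with weights $x\cdot\one^r$, both nodes have centrality $x$.
\item[(c)] In a bundle of $k$ strands of length $2$ with weights $x\cdot\one^r$, every inner node has centrality $x/k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take a one-node graph of weight zero. Doubling its self-loops preserves its centrality by Edge Multiplication and doubles it by Locality, so this centrality is $0$. The first claim now follows from Locality, and the second from Target Proxy.

(b) Sum two such bundles, with different sources of weights $x$ and $y$, and redirect one source into the other. By Locality, Node Redirect and Lemma~\ref{lem:anon}, both centralities are additive functions of the weight. They are non-negative, hence linear, and Atom $1$-$1$ fixes the slope.

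(c) Redirect the inner nodes into one node and apply Target Proxy. By (a) and (b), their total centrality is $x$. By Lemma~\ref{lem:anon}, they share it equally.
\end{proof}

\begin{lemma}
(Recursion) For every $G=(V,E)\in\G_t$ and weights $b$, the values $x_v=F^t_v(G,b)$ satisfy~\eqref{eq:rec}.
\end{lemma}

\begin{proof}
Throughout, $\deg$ refers to $G$. Add a new target $z$ of weight zero, let all edges leaving $t$ start at $z$ instead, and add the edge $(t,z)$. Merging $z$ into $t$ gives $G$ with an extra self-loop at $t$. By Target Proxy and Lemma~\ref{lem:small}(a), every $v\in V$ still has centrality $x_v$.

For each $u\in V-\{t\}$, add a node $u'$ with weight $x_u$ and $\deg(u)$ edges to $z$. By Locality and Lemma~\ref{lem:small}(b), the nodes of $V$ keep their centralities, and $u'$ has centrality $x_u$. Now use Edge Swap on each original edge $(u,v)$ with $u\ne t$ and one edge $(u',z)$, replacing them by $(u,z)$ and $(u',v)$. The target stays reachable during these swaps. Indeed, each node of $V$ has either all its original edges or an edge to $z$, node $t$ has an edge to $z$, and each $u'$ has an edge into $V\cup\{z\}$. Afterwards, all edges leaving $V$ end at $z$, and by Edge Multiplication we keep only one for each node.

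Every edge $e=(u,v)$ of $G$ has become an edge to $v$ from $u'$, or from $z$ if $u=t$. Move its end to a new node $v_e$ that has weight zero and one edge to $z$. Redirecting $v_e$ into its out-twin $v$ undoes this step. Hence, $x_v$ is the total centrality, in the new graph, of $v$ and the nodes $v_e$ for the edges $e$ entering $v$ in $G$.

The new graph is a sum of pieces that share only $z$, and Locality and Lemma~\ref{lem:small} evaluate each of them:
\begin{itemize}
\item for each $v\in V$, the edge $(v,z)$, in which $v$ has centrality $b(v)$;
\item for each $u\in V-\{t\}$, a bundle of $\deg(u)$ strands of length $2$ from $u'$ to $z$, in which each $v_e$ has centrality $x_u/\deg(u)$;
\item for each edge $e$ leaving $t$ in $G$, the cycle $(z,v_e),(v_e,z)$, in which $v_e$ has centrality $0$.
\end{itemize}
Adding these values gives~\eqref{eq:rec}.
\end{proof}

Since~\eqref{eq:rec} has only one solution, $F$ is t-Random Walk Betweenness. This proves Theorem~\ref{thm:rwb}.

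\end{document}
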